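# Almost everywhere differentiability of the proximal mapping in the sense of the Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a 1-coercive Legendre function on $\mathbb R^n$, $n\ge2$, and let $Z_g$ be the set where its Hessian exists and is singular. For each $\lambda>0$ we construct a bounded continuous function $f$ whose Bregman proximal mapping $P_\lambda f$ is a homeomorphism and is nondifferentiable at almost every point of $Z_g$. We deduce that the proximal mappings of all lower semicontinuous prox-bounded functions, with parameter below the threshold, are differentiable almost everywhere if and only if $Z_g$ has measure zero. The same criterion holds for Bregman projections onto compact sets. We also construct a particular $g$ for which the Bregman projection onto a hyperplane is differentiable at no point outside the hyperplane.

*Keywords:* Bregman distance; Proximal mapping; Bregman projection; Differentiability; Sections of convex functions

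## 1. Introduction

Let $g:\mathbb R^n\to(-\infty,+\infty]$ be a 1-coercive Legendre function, and let $U=\operatorname{int}(\operatorname{dom}g)$. The Bregman distance induced by $g$ is
$$D_g(w,x)=g(w)-g(x)-\langle\nabla g(x),w-x\rangle,\qquad w\in\mathbb R^n,\ x\in U.$$
To a function $f$ and a parameter $\lambda>0$ correspond the Moreau envelope and the proximal mapping
$$e_\lambda f(x)=\inf_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\},\qquad P_\lambda f(x)=\arg\min_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\}.$$
For the indicator function of a set $C$, the latter is the Bregman projection $\Pi^g_C$.

When $g=\frac12\|\cdot\|^2$, these mappings are differentiable almost everywhere. Asplund [1] proved this for projections onto closed sets, and for proximal mappings it follows from the theorems of Alexandrov and Mignot (see [2,3]). Abatzoglou [4] extended Asplund's theorem to norms whose square has a positive definite Hessian away from the origin. General norms, for which the conclusion can fail, were studied by Zajíček [5], and the $\ell^p$ norms by Sjödin [6].

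For the Bregman distance, Bauschke et al. [7] showed that a nonempty closed subset of $U$ has a single-valued projection exactly when it is convex. Kan and Song [8] treated lower semicontinuous prox-bounded functions. For $\lambda$ below the threshold, they proved that $P_\lambda f$ is single valued if and only if $\lambda f+g$ is essentially strictly convex, and that it is then continuous. When $g$ is $C^2$ with positive definite Hessian, they added the continuous differentiability of $e_\lambda f$ to this equivalence.

Laude et al. [9] obtained local versions of these results, and Wang and Themelis [10] found further characterizations. Recently, Kabgani and Ahookhosh [11] considered $C^2$ functions $g$ whose Hessian may be singular. They characterized the differentiability of the envelope and showed, among other things, that $P_\lambda f$ is single valued almost everywhere if $\det\nabla^2g\ne0$ almost everywhere.

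We ask how far the continuity in [8, Corollary 2.5] can be improved. Is a single-valued $P_\lambda f$ differentiable almost everywhere, as in the Euclidean case? For $n\ge2$ we show that this holds for all $f$ and $\lambda$ as above if and only if $\nabla^2g$ is positive definite almost everywhere. No smoothness beyond the Legendre property is assumed. Sufficiency is a simple consequence of Alexandrov's theorem. The main task is to construct a counterexample for *every* $g$ that violates the condition. To our knowledge, such examples were not previously available.

In Section 2, we fix the notation and prove sufficiency. In Section 3, we show that, for $n\ge2$, almost every point where $\nabla^2g$ is singular lies in arbitrarily small and arbitrarily thin Bregman balls. In Section 4, we use these balls to construct the counterexamples. The functions $f$ obtained there need not be convex. In Section 5, we construct a particular $g$ for which even the projection onto a hyperplane is nowhere differentiable off the hyperplane.

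## 2. Differentiability of $P_\lambda f$ where $\nabla^2g$ is positive definite

We write $B(x,r)$ for the open Euclidean ball, and $\bar A$, $\operatorname{bd}A$ and $|A|$ for the closure, boundary and Lebesgue measure of a set $A$.

Throughout, $g$ is proper, lower semicontinuous, convex, Legendre and 1-coercive. Thus $g$ is strictly convex and $C^1$ on $U$, its conjugate $g^*$ is strictly convex and $C^1$ on $\mathbb R^n$, and $\nabla g:U\to\mathbb R^n$ is a homeomorphism with inverse $\nabla g^*$ (see [12, Theorem 26.5]).

**Definition 2.1.** A function $f:\mathbb R^n\to(-\infty,+\infty]$ is *admissible* if it is lower semicontinuous, $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and it is prox bounded, that is, $e_\lambda f(x)>-\infty$ for some $\lambda>0$ and $x\in U$. The supremum of these $\lambda$ is the *threshold* $\lambda_f$.

**Definition 2.2.** Let $T:U\rightrightarrows\mathbb R^n$ have nonempty values. We call $T$ *differentiable* at $x$ if $T(x)$ is a singleton $\{w\}$ and, for some matrix $H$,
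$$\sup_{w'\in T(x')}\|w'-w-H(x'-x)\|=o(\|x'-x\|)\quad\text{as }x'\to x.$$
When $T(x)=\{w\}$, the *calmness modulus* of $T$ at $x$ is
$$\operatorname{clm}T(x)=\limsup_{x'\to x,\ x'\neq x}\ \sup_{w'\in T(x')}\frac{\|w'-w\|}{\|x'-x\|}.$$

Clearly, $\operatorname{clm}T(x)=+\infty$ excludes differentiability at $x$.

**Lemma 2.1** (See [8, Theorems 2.2 and 2.4, and the proof of Theorem 4.2]). *Suppose that $f$ is admissible and $\lambda\in(0,\lambda_f)$. Then $\varphi=(\lambda f+g)^*$ is finite on $\mathbb R^n$. For each $x\in U$, the set $P_\lambda f(x)$ is nonempty and compact, and*
$$P_\lambda f(x)\subset\partial\varphi(\nabla g(x)),$$
*with equality if $\lambda f+g$ is convex.*

**Lemma 2.2** (See [3, Theorems 13.2 and 13.51]). *The subdifferential of a finite convex function on an open convex set is differentiable almost everywhere, with symmetric positive semidefinite derivative.*

Let $R_g$ and $Z_g$ be the sets of points of $U$ at which $\nabla g$ is differentiable and its derivative $\nabla^2g$ is, respectively, positive definite and singular. They are measurable, and $U\setminus(R_g\cup Z_g)$ is a null set.

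**Proposition 2.1.** *Suppose that $f$ is admissible and $\lambda\in(0,\lambda_f)$. Then $P_\lambda f$ is differentiable at almost every point of $U\setminus Z_g$. If $n=1$, it is differentiable at almost every point of $U$.*

**Proof.** Let $Y$ be the null set where $\partial(\lambda f+g)^*$ is not differentiable. By Lemma 2.1 and the chain rule, $P_\lambda f$ is differentiable at every $x\in R_g$ with $\nabla g(x)\notin Y$.

For a positive integer $m$, let $R_m$ consist of the points $x\in R_g$ such that
$$\|\nabla g(x')-\nabla g(x)\|\ge\|x'-x\|/m\quad\text{for all }x'\in U\cap B(x,1/m).$$
These sets cover $R_g$. On any subset of $R_m$ of diameter less than $1/m$, the mapping $\nabla g$ has a Lipschitz inverse. Hence $R_g\cap(\nabla g)^{-1}(Y)$ is null.

If $n=1$, Lemma 2.1 gives $\max P_\lambda f(x)\le\min P_\lambda f(x')$ for $x<x'$. The functions $\min P_\lambda f$ and $\max P_\lambda f$ are therefore nondecreasing and agree outside a countable set. At almost every point both are differentiable, with the same value and derivative. □

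## 3. Thin Bregman balls at points of $Z_g$

**Definition 3.1.** A *section* is a nonempty set $S=\{w:g(w)<\ell(w)\}$, where $\ell$ is affine and $\bar S\subset U$. It is *$N$-thin* if its diameter exceeds $N$ times its inradius.

A section is a Bregman ball $\{w:D_g(w,z)<t\}$ with $z=\nabla g^*(\nabla\ell)$. It is bounded, open and convex, and $g=\ell$ on its boundary.

It is easy to find thin sections at a point where $\nabla^2g$ is singular and nonzero. The difficulty lies in the points where $\nabla^2g=0$. Kovalev and Maldonado [13] proved that a convex function on $\mathbb R^n$ whose sections are *all* uniformly round has a quasiconformal gradient. For $n\ge2$, such a gradient has nonzero Jacobian almost everywhere. We need a version of this fact in which roundness is known only at the points of a measurable set. Our proof is in the spirit of Gehring's reverse Hölder inequality [14].

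For $a\in U$, put
$$\delta(a,v)=g(a+v)+g(a-v)-2g(a),\qquad \omega(a,r)=\sup_{\|v\|\le r}D_g(a+v,a).$$
We shall use the centered sections of Caffarelli [15]. Since $g$ may take infinite values, we include the proof of their existence.

**Lemma 3.1.** *For any $a\in U$ and $t>0$, there is an affine function $\ell$ with $\ell(a)=g(a)+t$ such that $S=\{g<\ell\}$ satisfies*
$$\frac{S-a}{n+1}\subset\{v:\delta(a,v)<2t\},\qquad \{v:\delta(a,v)\le2t\}\subset(n+4)(S-a).\tag{3.1}$$
*Moreover, $\operatorname{diam}S\to0$ as $t\to0$, uniformly for $a$ in a compact subset of $U$.*

**Proof.** Let $\ell_p(w)=g(a)+t+\langle p,w-a\rangle$ and $V(p)=\int(\ell_p-g)_+\,dw$. By 1-coercivity, for bounded $p$ the integrands are uniformly bounded and vanish outside a common bounded set. The set $\{g=\ell_p\}$ lies in the boundary of the convex set $\{g<\ell_p\}$ and is null. Hence $V$ is differentiable, with
$$\nabla V(p)=\int_{\{g<\ell_p\}}(w-a)\,dw.$$
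Since $g<g(a)+t$ near $a$, we have $V(p)\to+\infty$ as $\|p\|\to\infty$. Let $\ell=\ell_p$ for a minimizer $p$ of $V$. Then $a$ is the centroid of $S$.

A convex body with centroid $0$ contains its image under multiplication by $-1/n$. Thus $a\pm v/(n+1)\in S$ for all $v\in S-a$, which gives the first inclusion.

Put $G=g-\ell$. For $v\in S-a$, convexity gives
$$-t=G(a)\le\frac1{n+2}G(a+v)+\frac{n+1}{n+2}G\Big(a-\frac v{n+1}\Big)\le\frac{G(a+v)}{n+2}.$$
So $G\ge-(n+2)t$ everywhere. If $\delta(a,v)\le2t$, then $G(a+v)\le-G(a-v)\le(n+2)t$, and hence $G(a+v/(n+4))<0$. This is the second inclusion.

Finally, fix a small $\rho>0$. By strict convexity, $\delta(a,v)$ has a positive lower bound for $a$ in the given compact set and $\|v\|=\rho$. By convexity the same bound holds for $\|v\|\ge\rho$. The last assertion now follows from (3.1). □

Let $\mu=\Delta g$ in the sense of distributions, and let $\nu(A)=|\nabla g(A)|$. Both are nonnegative Radon measures on $U$.

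**Lemma 3.2.** *If $\bar B(a,4r)\subset U$, then, up to constants depending only on $n$,*
$$r^{n-2}\omega(a,r/2)\lesssim\mu(B(a,r))\lesssim r^{n-2}\omega(a,4r),\qquad \nu(B(a,r))^{1/n}\lesssim\frac{\omega(a,2r)}r.\tag{3.2}$$

**Proof.** Let $G=D_g(\cdot,a)$. Integration by parts gives, for $s\le 2r$,
$$\int(s^2-\|z-a\|^2)_+\,d\mu(z)=2\int_{B(a,s)}\langle\nabla G(z),z-a\rangle\,dz.$$
Since $G$ is convex, nonnegative and zero at $a$,
$$G(z)\le\langle\nabla G(z),z-a\rangle\le G(2z-a).$$
Taking $s=2r$ yields the upper bound for $\mu$. For the lower bound, take $s=r$ and note that, by Jensen's inequality, $\int_{B(a,r)}G\ge|B(0,r/2)|\,G(z)$ whenever $\|z-a\|\le r/2$.

For $z\in B(a,r)$ and $\|e\|=1$, we have $r\langle\nabla G(z),e\rangle\le G(z+re)\le\omega(a,2r)$. This proves the bound for $\nu$. □

**Theorem 3.1.** *Suppose that $n\ge2$. Then almost every $x\in Z_g$ has the following property: for every $N$, it belongs to $N$-thin sections of arbitrarily small diameter.*

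**Proof.** For a positive integer $N$, the points lying in no $N$-thin section of diameter less than $1/N$ form a relatively closed subset of $U$. If the theorem fails, then for some $N$ this subset contains a compact set $E\subset Z_g$ with $|E|>0$. Put $K=(n+1)(n+4)N$. Implicit constants below depend only on $n$ and $N$.

*Step 1. There is $r_0>0$ such that, for all $a\in E$,*
$$\delta(a,v')\le\delta(a,v)\quad\text{if }\|v'\|\le r_0\text{ and }\|v\|\ge K\|v'\|,\tag{3.3}$$
$$\omega(a,r)\lesssim r\,\nu(B(a,Kr))^{1/n}\quad\text{if }0<r\le r_0.\tag{3.4}$$

Let $0<r\le r_0$, put $2t=\max_{\|v\|\le r}\delta(a,v)\ge\omega(a,r)$, and take $\ell$ and $S$ from Lemma 3.1. If $r_0$ is small enough, then $S$ is a section of diameter less than $1/N$, and so it is not $N$-thin.

Suppose that $S$ contains an open ball of radius $\rho$. By (3.1), the symmetric convex set $\{\delta(a,\cdot)<2t\}$ then contains $B(0,\rho/(n+1))$. This set omits a vector of length at most $r$, so $\rho\le(n+1)r$. Therefore $\operatorname{diam}S\le(n+1)Nr$, and (3.1) gives
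$$\{\delta(a,\cdot)\le2t\}\subset B(0,Kr).$$
Taking $r=\|v'\|$ proves (3.3).

If $\|q\|<t/(Kr)$, the function $g-\ell-\langle q,\cdot-a\rangle$ equals $-t$ at $a$ and exceeds $-t$ on $\operatorname{bd}S$. It therefore has a critical point in $S$. Thus $\nabla g(S)\supset B(\nabla\ell,t/(Kr))$, and (3.4) follows.

*Step 2. We have $\mu(E)=0$.*

Let $a\in E$, let $e$ be a unit vector in the kernel of $\nabla^2g(a)$, and let $e'$ be any unit vector. By (3.3), $\delta(a,se')\le\delta(a,Kse)=o(s^2)$. Hence $\nabla^2g(a)=0$ and $\omega(a,r)=o(r^2)$. By (3.2), $\mu(B(a,r))=o(r^n)$ at every point $a$ of the bounded set $E$. The $5r$-covering lemma gives $\mu(E)=0$.

From now on, fix a Lebesgue density point $x\in E$ of $E$.

*Step 3. With $\varepsilon=1/(16K^2)$, for all small $r$,*
$$\omega(x,(1+\varepsilon)r)\le4\,\omega(x,r).\tag{3.5}$$

Let $G=D_g(\cdot,x)\ge0$. It has the same second differences as $g$. By density, if $r$ is small, then for every unit vector $e$ there is $a\in E$ with
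$$\|a-x-(1-2\varepsilon)re\|\le\varepsilon r.$$
Since $n\ge2$, we can choose $v\perp(a-x)$ with $\|v\|=\sqrt\varepsilon\,r$. Then
$$\|a\pm v-x\|^2\le((1-\varepsilon)^2+\varepsilon)r^2\le r^2,$$
so $\delta(a,v)\le2\omega(x,r)$. The vector $v'=x+(1+\varepsilon)re-a$ satisfies $\|v'\|\le4\varepsilon r=\|v\|/K$. By (3.3),
$$G(x+(1+\varepsilon)re)\le\delta(a,v')+2G(a)\le4\omega(x,r).$$
As $e$ is arbitrary and $G$ is convex, (3.5) follows.

*Step 4. We have $\omega(x,r/2)=o(\omega(x,20Kr))$ as $r\to0$.*

For small $r$, let $M$ be the Hardy–Littlewood maximal function of the restriction of $\nu$ to $B(x,10Kr)$. By the $5r$-covering lemma, there are points $z_i\in B(x,r)\setminus E$, with $d_i=\operatorname{dist}(z_i,E)<r$, such that the balls $B_i=B(z_i,d_i/5)$ are disjoint and the balls $B(z_i,d_i)$ cover $B(x,r)\setminus E$. Note that $B_i\subset B(x,2r)\setminus E$.

Choose $a_i\in E$ with $\|a_i-z_i\|=d_i$. For each $z\in B_i$,
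$$B(a_i,8Kd_i)\subset B(x,10Kr)\cap B(z,10Kd_i).$$
Consequently, by (3.2) and (3.4),
$$\mu(B(z_i,d_i))\le\mu(B(a_i,2d_i))\lesssim d_i^{\,n-1}\nu(B(a_i,8Kd_i))^{1/n}\lesssim\int_{B_i}M^{1/n}.$$
We sum over $i$ and use Step 2. Since $1/n<1$, Kolmogorov's inequality, which follows from the weak type $(1,1)$ bound for $M$, gives
$$\mu(B(x,r))\lesssim\int_{B(x,2r)\setminus E}M^{1/n}\lesssim\nu(B(x,10Kr))^{1/n}\,|B(x,2r)\setminus E|^{1-1/n}.$$
The last factor is $o(r^{n-1})$. Applying (3.2) to both sides proves Step 4.

Since $\omega(x,r)>0$, Step 4 contradicts a finite iteration of (3.5). □

## 4. Nondifferentiability of $P_\lambda f$ and $\Pi_C^g$ on $Z_g$

In this section $n\ge2$. We first show that the projection onto the boundary of a thin section moves certain points much farther than the width of the section.

**Lemma 4.1.** *For every $m\ge1$ there are $N,\kappa>0$, depending only on $n$ and $m$, with the following property. To each $N$-thin section $S=\{g<\ell\}$ one can assign a compact set $F\supset\bar S$ and numbers $\beta,q_0>0$ such that*

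(i) *$\operatorname{diam}F\le n^3\operatorname{diam}S$, $\ |F|\ge\kappa(\operatorname{diam}F)^n$ and $|S|\le|F|/m$;*

(ii) *for each $x\in F\setminus\bar S$ there is $\hat x\in S$ such that $\|\hat x-x\|\le\beta/m$, $\|\nabla g(\hat x)-\nabla\ell\|\ge q_0$, and every maximizer $w$ of $\langle\nabla g(\hat x)-\nabla\ell,\cdot\rangle$ over $\bar S$ satisfies $\|w-\hat x\|\ge\beta$.*

**Proof.** Define $\Lambda$ by $\sqrt\Lambda=4(2n^2)^nm$, and put $N=2n^3\Lambda^{n-1}$. By John's ellipsoid theorem, in suitable Cartesian coordinates,
$$R\subset S\subset n^2R,\qquad R=\prod_{i=1}^n(-a_i,a_i),\qquad a_1\ge\dots\ge a_n>0.$$
Thinness gives $a_1>\Lambda^{n-1}a_n$. Let $k\le n-1$ be the first index with $a_k>\Lambda a_{k+1}$, and put $\rho=a_k/\sqrt\Lambda$ and $\beta=a_k/2$. Then
$$\Lambda^{-n}a_1\le\rho\le a_k,\qquad a_{k+1}<\rho/\sqrt\Lambda.$$

The function $G=g-\ell$ has exactly one critical point. After a reflection, we may assume that its first coordinate is nonpositive. Hence
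$$q_0=\min\{\|\nabla G(z)\|:z\in\bar S,\ z_1\ge a_1/4\}>0.$$
Let $F=\bar S\cup Q$, where
$$Q=\Big[\frac{a_1}4,\frac{a_1}2\Big]\times\prod_{i=2}^k\Big[-\frac{a_i}2,\frac{a_i}2\Big]\times[-\rho,\rho]^{n-k}.$$
We have $\operatorname{diam}F\le2n^3a_1\le n^3\operatorname{diam}S$ and $|Q|\ge\rho^n/4$. Also,
$$|S|/|Q|\le4(2n^2)^n\Lambda^{-1/2}=1/m.$$
This proves (i).

Let $x=(\xi,\eta)\in Q$, with $\xi\in\mathbb R^k$, and let $\hat x$ minimize $G$ over $\{\xi\}\times\mathbb R^{n-k}$. Since $(\xi,0)\in S$, we have $\hat x\in S$. Moreover, $\nabla G(\hat x)=(q,0)$ with $\|q\|\ge q_0$, and
$$\|\hat x-x\|\le\sqrt n\,(\rho+n^2a_{k+1})\le2n^3\rho\le\beta/m.$$
The point $(\xi+\beta q/\|q\|,0)$ lies in $\bar R\subset\bar S$. Thus every maximizer $w$ in (ii) satisfies $\langle(q,0),w-\hat x\rangle\ge\beta\|q\|$, which proves (ii). □

**Lemma 4.2.** *Let $O$ be open with compact closure in $U$, let $A\subset Z_g\cap O$ be measurable, and let $m\ge1$ and $\varepsilon>0$. Then there are finitely many sections $S_j$ as in Lemma 4.1 whose sets $F_j$ are pairwise disjoint subsets of $O$ and satisfy*
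$$\operatorname{diam}F_j<\varepsilon,\qquad\Big|A\setminus\bigcup_jF_j\Big|<\varepsilon,\qquad\sum_j|S_j|\le\frac{|O|}m.$$

**Proof.** Consider the sets $F$ from Lemma 4.1 that lie in $O$ and have diameter less than $\varepsilon$. By Theorem 3.1, almost every point of $A$ belongs to arbitrarily small such sets. All of them satisfy $|F|\ge\kappa(\operatorname{diam}F)^n$.

Vitali's covering theorem for regular families of closed sets [16, Chapter IV, §3] gives a countable disjoint subfamily covering almost all of $A$. Retain a sufficiently large finite part of it. The last inequality follows from $|S_j|\le|F_j|/m$. □

Next we replace the projections onto the boundaries of these sections by single-valued mappings.

**Lemma 4.3.** *Let $A\subset Z_g$ be compact, $m\ge1$ and $\varepsilon>0$. Then there are a compactly supported $\psi\in C^1(\mathbb R^n)$, a number $\beta>0$ and a measurable set $A'\subset A$ such that*

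(i) *$g^*+\psi$ is convex, $|\psi|\le\varepsilon$, $\|\nabla\psi\|\le\varepsilon$ and $|A\setminus A'|\le\varepsilon$;*

(ii) *for each $x\in A'$ there is $\hat x\in U\cap B(x,\varepsilon)$ such that $\Psi=\nabla\psi\circ\nabla g$ satisfies*
$$\|\Psi(\hat x)-\Psi(x)\|\ge\max\{\beta,\ m\|\hat x-x\|\}.$$

**Proof.** First consider one section $S=\{g<\ell\}$ from Lemma 4.1, and put $G=g-\ell$. Choose $\theta\in(0,1)$ with $\theta\max_{\bar S}\|\nabla G\|<q_0$, and let
$$h=\max\{g,\ \theta g+(1-\theta)\ell\}.$$
This function is convex, lower semicontinuous and 1-coercive. It equals $g$ off $S$ and $\ell+\theta G$ on $\bar S$.

For $z\in U$, consider the minimizers of $h-\langle\nabla g(z),\cdot\rangle$. If $z\notin S$, the only minimizer is $z$, because $h\ge g$ and $h(z)=g(z)$. If $z\in S$, every minimizer lies in $\bar S$. Indeed, a minimizer outside $\bar S$ would be a local minimizer of $g-\langle\nabla g(z),\cdot\rangle$, and hence equal to $z$. Since $h$ is strictly convex on $\bar S$, the minimizer is again unique. Denote it by $T_S(z)$.

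It follows that $h^*$ is $C^1$ and that $\psi_S=h^*-g^*$ vanishes outside $\nabla g(S)$. Furthermore,
$$\nabla\psi_S(\nabla g(z))=T_S(z)-z,\qquad\|\nabla\psi_S\|\le\operatorname{diam}S.$$

Let $\hat x$ be as in Lemma 4.1(ii). The point $T_S(\hat x)$ minimizes $\theta G-\langle\nabla G(\hat x),\cdot\rangle$ over $\bar S$. By the choice of $\theta$, this function has no critical point in $S$. Thus $T_S(\hat x)\in\operatorname{bd}S$. Since $G=0$ there, $T_S(\hat x)$ maximizes $\langle\nabla G(\hat x),\cdot\rangle$ over $\operatorname{bd}S$, and hence over $\bar S$. With the number $\beta$ assigned to $S$, we obtain
$$\|T_S(\hat x)-\hat x\|\ge\beta\ge m\|\hat x-x\|.\tag{4.1}$$

Now fix an open set $O\supset A$ with compact closure in $U$. Apply Lemma 4.2 with a large $m'\ge m$ and a small $\varepsilon'\le\varepsilon$. Put
$$\psi=\sum_j\psi_{S_j},\qquad A'=A\cap\bigcup_j(F_j\setminus\bar S_j),\qquad\beta=\min_j\beta_j,$$
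with $\beta=1$ if the family is empty.

The compact sets $\nabla g(\bar S_j)$ are disjoint. Hence $g^*+\psi$ is locally convex, and therefore convex. Moreover,
$$\|\nabla\psi\|\le\varepsilon',\qquad|\psi|\le\varepsilon'\operatorname{diam}\nabla g(\bar O),\qquad|A\setminus A'|\le\varepsilon'+|O|/m'.$$
This gives (i) for suitable $m'$ and $\varepsilon'$. Since $\Psi=0$ on $A'$, (ii) follows from (4.1). □

**Theorem 4.1.** *Suppose that $n\ge2$ and that $g$ is Legendre and 1-coercive. Then, for any $\lambda>0$ and $\varepsilon\in(0,1)$, there is a bounded continuous function $f:\mathbb R^n\to\mathbb R$, of class $C^1$ on $U$, such that*

(i) *$\lambda_f=+\infty$ and $\lambda f+g$ is Legendre;*

(ii) *$P_\lambda f$ is a homeomorphism of $U$ onto itself, and $\|P_\lambda f(x)-x\|\le\varepsilon$ for all $x\in U$;*

(iii) *$\operatorname{clm}P_\lambda f(x)=+\infty$ for almost every $x\in Z_g$.*

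*In particular, the set where $P_\lambda f$ is not differentiable coincides with $Z_g$ up to a null set.*

**Proof.** Choose compact sets $A_1\subset A_2\subset\cdots\subset Z_g$ with $|A_k|\le k$ whose union contains almost all of $Z_g$. We construct functions $\psi_k$ and numbers $c_k\in(0,2^{-k-1}]$ and $\gamma_k>0$ by induction. We write
$$\Psi_k=\nabla\psi_k\circ\nabla g,\qquad T_0=I,\qquad T_k=T_{k-1}+c_k\Psi_k.$$

At step $k$, put $s_k=4^{-k}/2$. Apply Lemma 4.3 to $A_k$ with
$$m_k=8k/s_k,\qquad\varepsilon_k=\min\{2^{-k}\varepsilon,\gamma_1,\dots,\gamma_{k-1}\}.$$
This gives $\psi_k$, $\beta_k$ and $A_k'$. Put $\gamma_k=s_k\beta_k/8$.

We must choose $c_k$ so that $T_{k-1}$ does not cancel the new oscillation. For $c\in\{s_k,2s_k,\dots,2^ks_k\}$, let $T^c=T_{k-1}+c\Psi_k$. Let $W(c)$ be the open set of those $x\in U$ for which some $x'\in U\cap B(x,1/k)$ satisfies
$$\|T^c(x')-T^c(x)\|>\gamma_k+k\|x'-x\|.\tag{4.2}$$
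Given $x\in A'_k$, take $\hat x$ from Lemma 4.3, and put
$$u=T_{k-1}(\hat x)-T_{k-1}(x),\qquad v=\Psi_k(\hat x)-\Psi_k(x).$$
At most one of the $2^k$ values of $c$ satisfies $\|u+cv\|<s_k\|v\|/2$. On the other hand, $\gamma_k+k\|\hat x-x\|\le s_k\|v\|/4$. So $x$ belongs to all but at most one of the sets $W(c)$. We can therefore choose $c_k$ such that $W_k=W(c_k)$ satisfies
$$|A_k\setminus W_k|\le\varepsilon_k+2^{-k}|A'_k|\le(k+1)2^{-k}.\tag{4.3}$$

Let $\psi=\sum_kc_k\psi_k$. This function is $C^1$, tends to $0$ at infinity, and satisfies $|\psi|\le\varepsilon$ and $\|\nabla\psi\|\le\varepsilon$. Since $\sum_kc_k\le1/2$, the function
$$\varphi=g^*+\psi=\Big(1-\sum_kc_k\Big)g^*+\sum_kc_k(g^*+\psi_k)$$
is strictly convex and $C^1$ on $\mathbb R^n$. Put $T=\nabla\varphi\circ\nabla g$. Then
$$\sup_U\|T-T_k\|\le\sum_{i>k}c_i\varepsilon_i\le\gamma_k/2.$$
By (4.2), each $x\in W_k$ admits $x'\in U\cap B(x,1/k)$ with $\|T(x')-T(x)\|>k\|x'-x\|$. By (4.3) and the Borel–Cantelli lemma, almost every $x\in Z_g$ lies in $W_k$ for all large $k$. Hence $\operatorname{clm}T=+\infty$ almost everywhere on $Z_g$.

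It remains to realize $T$ as a proximal mapping. The function $h=\varphi^*$ is Legendre, and $g-\varepsilon\le h\le g+\varepsilon$. Thus $\operatorname{dom}h=\operatorname{dom}g$, and $\nabla\varphi$ is a homeomorphism of $\mathbb R^n$ onto $U$. Define $f=(h-g)/\lambda$ on $U$ and $f=0$ elsewhere. The Young–Fenchel inequality gives
$$-\psi(\nabla g(w))\le h(w)-g(w)\le-\psi(\nabla h(w)),\qquad w\in U.$$
As $w$ approaches a point of $\operatorname{bd}U$, both gradients tend to infinity by essential smoothness, so $h(w)-g(w)\to0$. Hence $f$ is continuous on $\mathbb R^n$. Taking limits along segments from $U$ [12, Theorem 7.5], we also obtain $h=g$ on $\operatorname{bd}U$.

Therefore $\lambda f+g=h$ everywhere. Since $f$ is bounded, $\lambda_f=+\infty$, and Lemma 2.1 gives $P_\lambda f=T$. The final assertion follows from Proposition 2.1. □

**Theorem 4.2.** *Suppose that $n\ge2$ and that $g$ is Legendre and 1-coercive. Then, for any compact $A\subset Z_g$ and $\varepsilon>0$, there is a nonempty compact set $C\subset U$ such that $|A\setminus C|\le\varepsilon$ and $\operatorname{clm}\Pi^g_C(x)=+\infty$ for almost every $x\in A\cap C$.*

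**Proof.** Fix a nonempty open set $O\supset A$ with compact closure in $U$. At step $k$, let $O_k$ be $O$ minus the closures of the finitely many sections already selected. Select new sections by applying Lemma 4.2 to $O_k$ and $A\cap O_k$, with parameters $m_k=k+2^k|O|/\varepsilon$ and $2^{-k}$.

The selected sections have pairwise disjoint closures and total measure at most $\varepsilon$. Let $C$ be $\bar O$ minus their union. It is compact, and it contains $\operatorname{bd}O$ and the boundary of every selected section.

Let $z$ lie in a selected section $S=\{g<\ell\}$. If $w\in C\setminus\bar S$, the segment $[z,w]$ meets $\operatorname{bd}S$ at a point where $D_g(\cdot,z)$ is smaller than at $w$. On $\operatorname{bd}S$, the function $D_g(\cdot,z)$ differs from $-\langle\nabla g(z)-\nabla\ell,\cdot\rangle$ by a constant. Thus $\Pi_C^g(z)$ consists of maximizers of $\langle\nabla g(z)-\nabla\ell,\cdot\rangle$ over $\bar S$.

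The boundaries of the sections are null sets. By the Borel–Cantelli lemma, for almost every $x\in A\cap C$ and all large $k$, we have $x\in F\setminus\bar S$ for some section $S$ of step $k$. Lemma 4.1 then gives $\hat x$ with $0<\|\hat x-x\|<2^{-k}$ and
$$\|w-x\|\ge(m_k-1)\|\hat x-x\|\quad\text{for all }w\in\Pi_C^g(\hat x).$$
Since $\Pi^g_C(x)=\{x\}$, the conclusion follows. □

**Theorem 4.3.** *Suppose that $n\ge2$ and that $g$ is Legendre and 1-coercive. Then the following conditions are equivalent.*

(i) *$\nabla^2g(x)$ is positive definite for almost every $x\in U$.*

(ii) *$P_\lambda f$ is differentiable almost everywhere on $U$ for every admissible $f$ and $\lambda\in(0,\lambda_f)$.*

(iii) *The conclusion of* (ii) *holds whenever, in addition, $P_\lambda f$ is single valued on $U$.*

(iv) *$\Pi^g_C$ is differentiable almost everywhere on $U$ for every nonempty compact $C\subset U$.*

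**Proof.** Proposition 2.1 gives (i) ⇒ (ii), and (ii) implies both (iii) and (iv). Theorem 4.1 gives (iii) ⇒ (i). If (i) fails, choose a compact $A\subset Z_g$ with $|A|>0$. Theorem 4.2 with $\varepsilon=|A|/2$ shows that (iv) fails. □

**Example 4.1.** Let $n\ge2$ and $g(x)=\vartheta(x_1)+\frac12\sum_{i\ge2}x_i^2$.

(a) Let $\vartheta''\ge0$ be $C^\infty$, equal to $1$ outside a bounded interval, and zero exactly on a Cantor set of positive measure. Then $g$ is a $C^\infty$, 1-coercive Legendre function with $|Z_g|>0$. So smoothness of $g$ cannot replace condition (i).

(b) On $[0,1]$, let $\vartheta'$ be the distribution function of a random number whose binary digits are independent and equal to $1$ with probability $p\in(1/2,1)$. Extend it by $\vartheta'(s+1)=\vartheta'(s)+1$. This function is continuous, strictly increasing and singular. Thus $Z_g$ has full measure, and Theorem 4.1 gives a proximal homeomorphism of $\mathbb R^n$ that is nondifferentiable almost everywhere.

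The increment of $\vartheta'$ over a dyadic interval of length $2^{-k}$ lies between $(1-p)^k$ and $p^k$. Hence, for any given $\alpha<1$, both $\nabla g$ and $\nabla g^*$ are locally $\alpha$-Hölder when $p$ is close to $1/2$. In contrast, if $\nabla g^*$ is locally Lipschitz, then $Z_g$ is empty.

## 5. Nondifferentiability of the Bregman projection onto a hyperplane

For a suitable $g$, differentiability can fail at every point of a dense open set, even when $f$ is convex.

**Theorem 5.1.** *Let $n\ge2$ and $C=\{x\in\mathbb R^n:x_2=0\}$. There is a strictly convex, 1-coercive function $g\in C^1(\mathbb R^n)$ such that $\operatorname{clm}\Pi^g_C(x)=+\infty$ for every $x\notin C$.*

**Proof.** It suffices to treat $n=2$, since we may then add $\frac12\sum_{i\ge3}x_i^2$ to $g$. We first construct the curves that will be the fibers of the projection.

*Step 1. The curves.* Let $K_0$ be the union of the integer translates of the ternary Cantor set, and let $\pi_0$ be the sum of the corresponding Cantor probability measures. Enumerate the open intervals with rational endpoints. For $j\ge1$, let $K_j$ be an affine copy of the Cantor set in the $j$th interval, with Cantor probability measure $\pi_j$.

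The set $L_k=K_0\cup\dots\cup K_k$ is closed and null. For $k\ge1$, we can therefore choose $\varepsilon_k\in(0,e^{-k})$ such that the open set
$$O_k=\{s\in(-k,k):\operatorname{dist}(s,L_k)<\varepsilon_k\}$$
has measure at most $8^{-k}$. Put
$$\alpha_k(s)=e^{-|s|}\,|O_k\cap(-\infty,s)|,\qquad\chi_k(s)=\min\{\operatorname{dist}(s,L_k),e^{-|s|}\}.$$

Fix a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\eta(0)=1$. Let $a_1=1/8$ and $a_{k+1}=a_k\varepsilon_k/16$. Choose $b_k>0$ successively so that
$$\frac{2\pi}{b_k}\Big(k+\sup|\eta'|+\sum_{j<k}a_jb_j\Big)\le\frac{a_k\varepsilon_k}4.\tag{5.1}$$
Define
$$\Gamma(s,\tau)=s+\sum_{k\ge1}\eta(k\tau)\alpha_k(s)+\sum_{k\ge1}a_k\chi_k(s)\sin(b_k\tau).$$

Both $\sum_k|O_k|$ and $\sum_ka_k$ are at most $1/4$. So $\Gamma$ is continuous and $|\Gamma(s,\tau)-s|\le1/2$. Since $\chi_k$ and $e^{-|s|}$ are 1-Lipschitz, for $s<s'$ we have
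$$\Gamma(s',\tau)-\Gamma(s,\tau)\ge\frac{s'-s}2+e^{-|s'|}\sum_k\eta(k\tau)\,|O_k\cap(s,s')|.\tag{5.2}$$
Each $\alpha_k$ is 2-Lipschitz, and $\eta(k\tau)=0$ for $k|\tau|\ge1$. Hence, for $\tau\ne0$,
$$\Gamma(s',\tau)-\Gamma(s,\tau)\le(2+2/|\tau|)(s'-s).\tag{5.3}$$
By (5.2), each $x\in\mathbb R^2$ determines a unique number $\sigma(x)$ with $\Gamma(\sigma(x),x_2)=x_1$.

Suppose that $s\in(-k,k)\setminus O_k$, so that $\chi_k(s)\ge\varepsilon_k$. For any $\tau$, choose $\tau_k$ with $0<|\tau_k-\tau|\le2\pi/b_k$ and $|\sin(b_k\tau_k)-\sin(b_k\tau)|\ge1$. The first series in $\Gamma$ is $\sup|\eta'|$-Lipschitz in $\tau$, and $2\sum_{j>k}a_j\le a_k\varepsilon_k/4$. It follows from (5.1) that
$$|\Gamma(s,\tau_k)-\Gamma(s,\tau)|\ge a_k\varepsilon_k/2\ge k|\tau_k-\tau|.\tag{5.4}$$

*Step 2. The function $g$.* If $s\in K_j$, then $\chi_k(s)=0$ for all $k\ge j$. Hence $\Gamma(s,\cdot)$ is $C^2$, and there is $M_j\ge1$ such that
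$$|\partial_\tau\Gamma(s,\tau)|+|\partial^2_\tau\Gamma(s,\tau)|\le M_je^{-|s|}\qquad(s\in K_j,\ \tau\in\mathbb R).\tag{5.5}$$
The measure $\varrho=\sum_{j\ge0}2^{-j}M_j^{-1}\pi_j$ is locally finite, has no atoms, and is positive on every nonempty open interval. Let
$$H=\sum_{j\ge0}2^{-j}\int e^{-|s|}\,d\pi_j(s)<+\infty,$$
and define
$$g(x)=\int_{s>0}(x_1-\Gamma(s,x_2))_+\,d\varrho(s)+\int_{s<0}(\Gamma(s,x_2)-x_1)_+\,d\varrho(s)+\frac{H+1}2x_2^2.$$

The integrands vanish when $|s|>|x_1|+1/2$, so $g$ is finite. For $s\in K_j$, adding $M_je^{-|s|}x_2^2/2$ to either integrand gives a maximum of two convex functions, by (5.5). Integrating and summing over $j$, we find that $g-x_2^2/2$ is convex.

For fixed $x$, the integrands are differentiable at $x$ for $\varrho$-almost every $s$, since $\varrho(\{\sigma(x)\})=0$. By (5.5) and dominated convergence, $g$ is differentiable. Being convex, it is $C^1$. Moreover,
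$$\partial_1g(x)=\Phi(\sigma(x)),\qquad\Phi(s)=\begin{cases}\varrho([0,s])&\text{if }s\ge0,\\-\varrho([s,0])&\text{if }s<0.\end{cases}$$
As $\Phi$ is strictly increasing, $g$ is strictly convex on horizontal lines. It is strictly convex on the other lines because $g-x_2^2/2$ is convex. Keeping only the contribution of $\pi_0$ to the integrals gives
$$g(x)\ge\frac{(|x_1|-2)_+^2}{2M_0}+\frac{x_2^2}2,$$
so $g$ is 1-coercive.

*Step 3. The projection.* We have $\Pi_C^g(x)=(p(x),0)$, where $p(x)$ is determined by $\partial_1g(p(x),0)=\partial_1g(x)$. Therefore
$$p(x)=\Gamma(\sigma(x),0).$$
Fix $x$ with $\tau=x_2\ne0$, and let $s=\sigma(x)$.

Suppose first that $s\in O_k$ for infinitely many $k$. Since these sets are open, (5.2) gives
$$\frac{\Gamma(s',0)-\Gamma(s,0)}{s'-s}\to+\infty\quad\text{as }s'\searrow s.$$
The point $x'=(\Gamma(s',\tau),\tau)$ satisfies $p(x')=\Gamma(s',0)$ and, by (5.3), $\|x'-x\|\le(2+2/|\tau|)(s'-s)$. Thus $\operatorname{clm}\Pi_C^g(x)=+\infty$.

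Otherwise, $s\in(-k,k)\setminus O_k$ for all large $k$. Take $\tau_k\to\tau$ as in (5.4), and put $x^k=(x_1,\tau_k)$ and $s_k=\sigma(x^k)$. Then $\Gamma(s_k,\tau_k)=x_1=\Gamma(s,\tau)$. By (5.4), (5.3) and (5.2), for large $k$,
$$k\|x^k-x\|\le|\Gamma(s,\tau_k)-\Gamma(s_k,\tau_k)|\le\Big(2+\frac2{|\tau_k|}\Big)|s-s_k|\le\Big(4+\frac4{|\tau_k|}\Big)|p(x^k)-p(x)|.$$
Again $\operatorname{clm}\Pi_C^g(x)=+\infty$. □

**Remark 1.** Theorem 4.1 applies to every 1-coercive Legendre function in dimension $n\ge2$, but its function $f$ depends on $\lambda$ and need not be convex. Theorem 5.1 concerns a convex $f$ and one particular $g$. We do not know whether condition (i) of Theorem 4.3 remains necessary when only convex functions $f$ are considered.
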